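\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathbf{A}} \newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}} \newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}} \newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}} \newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}} \newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}} \newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}} \newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}} \newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}} \newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}} \newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Ai}{\mA_{i:}} \newcommand{\Aj}{\mA_{:j}}
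\newcommand{\E}{\mathbb{E}} \newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{One Orthogonalization Gives the Limit and the Rate of SAP-REK$(\epsilon)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized extended Kaczmarz (REK) method solves least squares problems using one row and one column per iteration. Jarman, Mankovich and Moorman exhibited it as the limit of a family of sketch-and-project methods, SAP-REK$(\epsilon)$, and proved an explicit linear convergence rate for that family. We give a short, self-contained proof of both results. Orthogonalizing the two sampled equations gives a formula for the step from which the limit can be read off. The rate then follows from Pythagoras' theorem, three norm inequalities and a single $2\times2$ matrix. We obtain the original constant, for every $\epsilon>0$ and for matrices of every shape and rank.
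\end{abstract}

\section{Introduction}

Large linear systems $\mA\vx=\vb$ are often solved by methods that read only a small part of $\mA$ at a time. The prototype is the method of Kaczmarz \cite{K}, which selects an equation $\Ai\vx=b_i$ and moves to the nearest point satisfying it:
\[
\vx^{k+1}=\vx^k-\frac{\Ai\vx^k-b_i}{\norm{\Ai}^2}\Ai^T .
\]
Selecting row $i$ with probability $\norm{\Ai}^2/\norm{\mA}_F^2$ gives randomized Kaczmarz (RK), which has the following guarantee.

\begin{theorem}[Strohmer and Vershynin \cite{SV}, Zouzias and Freris \cite{ZF}]\label{thm:rk}
If $\mA\vx=\vb$ is consistent with least-norm solution $\vx^\star$, and $\vx^0\in\row(\mA)$, then for RK
\[
\E\norm{\vx^k-\vx^\star}^2\le
\left(1-\frac{\sigma_{\min}^2(\mA)}{\norm{\mA}_F^2}\right)^k\norm{\vx^0-\vx^\star}^2 .
\]
\end{theorem}

On an inconsistent system, RK in general reaches only a neighborhood of the least squares solution \cite{N}. The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} removes this obstacle by estimating the inconsistent part of $\vb$ as it runs. In another direction, Gower and Richt\'arik \cite{GR} placed RK and many of its relatives in the sketch-and-project (SAP) framework.

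Jarman, Mankovich and Moorman \cite{JMM} connected these developments. They constructed SAP methods, called SAP-REK$(\epsilon)$, that tend to REK as $\epsilon\to0$. Their main theorem \cite[Theorem 4.1]{JMM} gives an explicit convergence rate for each $\epsilon>0$. Their proof, the only earlier one we know of, computes the spectrum of an $(m+n)\times(m+n)$ matrix. We show that an argument close to the usual proof of Theorem~\ref{thm:rk} gives the same rate.

\subsection{Organization}

After fixing notation and describing our contributions, we recall REK and SAP in Section~\ref{sec:background}. Section~\ref{sec:bridge} defines SAP-REK$(\epsilon)$, computes its step and identifies its limit. The convergence theorem is proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

The matrix $\mA\in\R^{m\times n}$ is nonzero, with rows $\Ai$, columns $\Aj$, row space $\row(\mA)$, column space $\col(\mA)$ and smallest positive singular value $\sigma_{\min}(\mA)$. We write $\ve_i$ for a standard basis vector, $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. A positive definite matrix $\mB$ defines the inner product $\langle\vy,\mB\vy'\rangle$, with norm $\norm{\cdot}_\mB$. The least-norm least squares solution and its residual are
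\[
\vx^\star=\mA^\dagger\vb\in\row(\mA),\qquad
\vz^\star=\vb-\mA\vx^\star\in\ker(\mA^T).
\]
For a nonzero column, $\mP_j=\mI-\Aj\Aj^T/\norm{\Aj}^2$ is the orthogonal projector onto its orthogonal complement.

\subsection{Contributions}

The method, its limit and its rate are all due to \cite{JMM}; our contribution is the proof. The original argument inverts the sketched Gram matrix, expands the resulting projector in blocks, bounds it from below, and averages block by block. It then uses the singular value decomposition to obtain a $2\times2$ matrix for each singular value of $\mA$. It finishes by appealing to the general SAP convergence theorem and to the monotonicity of the smaller eigenvalue in the singular value, which is stated there without proof.

We make two simplifications. Firstly, we orthogonalize the two sampled equations. This replaces the inversion and all of the block calculations, both for the limit and for the rate. Secondly, we pass to norms before computing any eigenvalue. Only one $2\times2$ matrix then appears, so no block diagonalization or monotonicity statement is needed. The proof invokes no earlier convergence theorem.

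The tools themselves are known. Orthogonalizing two equations, and comparing the joint projection with two successive Kaczmarz steps, is how Needell and Ward analyze their two-subspace method \cite[Algorithm 1.2 and Lemma 3.1]{NW}. Lok and Rebrova \cite[Lemma 3.1]{LR} give the corresponding update for a block of equations together with one further row. Our averages over rows and columns are those of \cite{SV} and \cite{ZF}. The matrix $\mK$ in Section~\ref{sec:analysis} is, up to scaling and an off-diagonal sign, one of the blocks found in \cite{JMM}.

\section{Background}\label{sec:background}

Only the definitions in this section are used in our proofs.

\subsection{Randomized Extended Kaczmarz}

REK starts from $\vz^0=\vb$ and $\vx^0\in\row(\mA)$. Each iteration draws $i$ and $j$ independently, with probabilities proportional to $\norm{\Ai}^2$ and $\norm{\Aj}^2$, and sets
\begin{equation}\label{eq:rek}
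\vz^{k+1}=\mP_j\vz^k,\qquad
\vx^{k+1}=\vx^k-\frac{(\vz^{k+1}+\mA\vx^k-\vb)_i}{\norm{\Ai}^2}\Ai^T .
\end{equation}
As in \cite{JMM}, this is the version in which the second update uses $\vz^{k+1}$. The iterates converge to $(\vz^\star,\vx^\star)$ linearly in mean square; see \cite{ZF} and the sharper bounds of Du \cite{D}.

\subsection{Sketch-and-Project}

A SAP method for a consistent system $\mM\vy=\vc$ is specified by a positive definite matrix $\mB$ and a random matrix $\mS$. Each iteration draws an independent copy of $\mS$ and sets
\[
\vy^{k+1}=\operatorname*{arg\,min}\bigl\{\norm{\vy-\vy^k}_\mB:\ \mS^T\mM\vy=\mS^T\vc\bigr\}.
\]
The analysis in \cite{JMM} rests on the following result, which we quote for comparison.

\begin{theorem}[Gower and Richt\'arik \cite{GR}]
Let $\mZ=\mM^T\mS(\mS^T\mM\mB^{-1}\mM^T\mS)^\dagger\mS^T\mM$, and suppose that $\mW=\mB^{-1/2}\E[\mZ]\mB^{-1/2}$ is positive definite. If $\mM\vy^\star=\vc$, then
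\[
\E\norm{\vy^k-\vy^\star}_\mB^2\le(1-\lambda_{\min}(\mW))^k\norm{\vy^0-\vy^\star}_\mB^2 .
\]
\end{theorem}

\section{Passing from SAP to REK}\label{sec:bridge}

\subsection{The embedding}

The pair $(\vz^\star,\vx^\star)$ solves the consistent system
\[
\mA^T\vz=\mathbf 0,\qquad \vz+\mA\vx=\vb .
\]
(Bai and Wu \cite{BW} also treat least squares by a Kaczmarz method on an augmented system.) For $\epsilon>0$, SAP-REK$(\epsilon)$ is the following SAP method for this system \cite[Algorithm 3]{JMM}. At each iteration, draw $i$ and $j$ independently with probabilities
\begin{equation}\label{eq:prob}
\mathbb P(i)=\frac{1+\norm{\Ai}^2/\epsilon}{m+\norm{\mA}_F^2/\epsilon},\qquad
\mathbb P(j)=\frac{\norm{\Aj}^2}{\norm{\mA}_F^2}.
\end{equation}
Then project $(\vz^k,\vx^k)$ onto the solutions of the two equations
\begin{equation}\label{eq:sketch}
\Aj^T\vz=0,\qquad z_i+\Ai\vx=b_i
\end{equation}
in the norm defined by $\mB_\epsilon=\operatorname{diag}(\mI,\epsilon\mI)$. We denote the squared error in this norm by
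\[
\Phi_k=\norm{\vz^k-\vz^\star}^2+\epsilon\norm{\vx^k-\vx^\star}^2 .
\]

\subsection{One step and its limit}

\begin{lemma}\label{lem:step}
Suppose that $i$ and $j$ are drawn, and let $\vh=\mP_j\ve_i$. Then
\begin{equation}\label{eq:step}
\vz^{k+1}=\mP_j\vz^k-\epsilon\tau\vh,\qquad
\vx^{k+1}=\vx^k-\tau\Ai^T,\qquad\text{where}\quad
\tau=\frac{(\mP_j\vz^k+\mA\vx^k-\vb)_i}{\epsilon\norm{\vh}^2+\norm{\Ai}^2}.
\end{equation}
Moreover, with $\vu=\vz^k-\vz^\star$ and $\vv=\vx^k-\vx^\star$,
\begin{equation}\label{eq:pyth}
\Phi_{k+1}=\norm{\mP_j\vu}^2+\epsilon\norm{\vv}^2
-\frac{(\mP_j\vu+\mA\vv)_i^2}{\norm{\vh}^2+\norm{\Ai}^2/\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
The first equation of \eqref{eq:sketch} says that $\vz=\mP_j\vz$, so the second may be replaced by $\vh^T\vz+\Ai\vx=b_i$. In the $\mB_\epsilon$ inner product, the two hyperplanes now have normals $(\Aj,\mathbf 0)$ and $\vg=(\vh,\Ai^T/\epsilon)$. These are orthogonal because $\Aj^T\vh=0$. Also $\vg\ne\mathbf 0$, because $\Ai=\mathbf 0$ forces $\vh=\ve_i$.

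We may therefore project onto one hyperplane and then the other. The first projection gives $(\mP_j\vz^k,\vx^k)$. The second subtracts $r\vg/\norm{\vg}_{\mB_\epsilon}^2$, where $r=(\mP_j\vz^k+\mA\vx^k-\vb)_i$ and $\norm{\vg}_{\mB_\epsilon}^2=\norm{\vh}^2+\norm{\Ai}^2/\epsilon$. This is \eqref{eq:step}.

Since $(\vz^\star,\vx^\star)$ lies on both hyperplanes, the error after the first projection is $(\mP_j\vu,\vv)$, and $r=(\mP_j\vu+\mA\vv)_i$. By Pythagoras' theorem, the second projection lowers the squared error by $r^2/\norm{\vg}_{\mB_\epsilon}^2$. This is \eqref{eq:pyth}.
\end{proof}

\begin{corollary}[{\cite[Section 3.2]{JMM}}]
As $\epsilon\to0$, the sampling probabilities of SAP-REK$(\epsilon)$ tend to those of REK, and so does the update for every pair $(i,j)$ that REK can draw.
\end{corollary}

\begin{proof}
The row probability in \eqref{eq:prob} tends to $\norm{\Ai}^2/\norm{\mA}_F^2$. If $\Ai\ne\mathbf 0$, then \eqref{eq:step} is continuous at $\epsilon=0$, where it equals \eqref{eq:rek}.
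\end{proof}

\section{Analysis of SAP-REK$(\epsilon)$}\label{sec:analysis}

We now state and prove the main theorem. Remarks comparing the statement with the original follow the proof.

\begin{theorem}[{Jarman, Mankovich and Moorman \cite[Theorem 4.1]{JMM}}]\label{thm:main}
Let $\norm{\mA}_F=1$, $\vb\in\R^m$ and $\epsilon>0$. Put $\sigma=\sigma_{\min}(\mA)$ and
\[
L=m+\frac1\epsilon,\qquad
t=\Bigl(m-2+\frac2\epsilon\Bigr)\sigma^2+1,\qquad
d=\frac{\sigma^4(L-\sigma^2)}{\epsilon}.
\]
For any $\vz^0\in\R^m$, any $\vx^0\in\row(\mA)$ and all $k\ge0$, the iterates of SAP-REK$(\epsilon)$ satisfy
\[
\E\Bigl[\norm{\vz^k-\vz^\star}^2+\epsilon\norm{\vx^k-\vx^\star}^2\Bigr]
\le(1-\lambda)^k\Bigl(\norm{\vz^0-\vz^\star}^2+\epsilon\norm{\vx^0-\vx^\star}^2\Bigr),
\]
where
\[
\lambda=\frac1L\min\left\{1,\ \frac t2-\sqrt{\frac{t^2}{4}-d}\right\}\in(0,1).
\]
\end{theorem}

\begin{proof}
The symmetric matrix
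\[
\mK=\begin{bmatrix}
1+(L-2)\sigma^2 & -\sigma(1-\sigma^2)/\sqrt\epsilon\\
-\sigma(1-\sigma^2)/\sqrt\epsilon & \sigma^2/\epsilon
\end{bmatrix}
\]
has trace $t$ and determinant $\frac{\sigma^2}{\epsilon}\bigl(1+(L-2)\sigma^2-(1-\sigma^2)^2\bigr)=d$. Since $\sigma^2\le1<L$, both $d$ and the last diagonal entry are positive. So the smaller eigenvalue $\mu$ of $\mK$ is positive, and $\lambda=\min\{1,\mu\}/L\in(0,1)$.

Let $\E_k$ denote expectation given the first $k$ iterations, and let $\vu,\vv$ be as in Lemma~\ref{lem:step}. By \eqref{eq:step}, every $\vx^k$ lies in $\row(\mA)$, and hence so does $\vv$.

\medskip\noindent\emph{Step 1: averaging.}
Use $\norm{\vh}\le1$ in \eqref{eq:pyth} and average over $i$. The denominator $1+\norm{\Ai}^2/\epsilon$ cancels against $\mathbb P(i)$, leaving
\[
\E_k\Phi_{k+1}\le
\E_k\Bigl[\norm{\mP_j\vu}^2+\epsilon\norm{\vv}^2-\frac1L\norm{\mP_j\vu+\mA\vv}^2\Bigr].
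\]
By \eqref{eq:prob} we have $\E_k\mP_j=\mI-\mA\mA^T$, and thus $\E_k\norm{\mP_j\vu}^2=\E_k\langle\vu,\mP_j\vu\rangle=\norm{\vu}^2-\norm{\mA^T\vu}^2$. Expanding $\norm{\mP_j\vu+\mA\vv}^2$ gives
\begin{equation}\label{eq:drop}
L\,(\Phi_k-\E_k\Phi_{k+1})\ge
\norm{\vu}^2+(L-1)\norm{\mA^T\vu}^2
+2\langle(\mI-\mA\mA^T)\vu,\mA\vv\rangle+\norm{\mA\vv}^2 .
\end{equation}

\medskip\noindent\emph{Step 2: passing to norms.}
Write $\vu=\vp+\vq$ with $\vp\in\col(\mA)$ and $\vq\in\ker(\mA^T)=\col(\mA)^\perp$. On $\col(\mA)$, the eigenvalues of $\mA\mA^T$ lie in $[\sigma^2,1]$. Also $(\mI-\mA\mA^T)\vq=\vq$ is orthogonal to $\mA\vv$, and $\vv\in\row(\mA)$. Therefore
\begin{equation}\label{eq:three}
\norm{\mA^T\vu}\ge\sigma\norm{\vp},\qquad
\bigl|\langle(\mI-\mA\mA^T)\vu,\mA\vv\rangle\bigr|\le(1-\sigma^2)\norm{\vp}\norm{\mA\vv},\qquad
\norm{\mA\vv}\ge\sigma\norm{\vv}.
\end{equation}
Set $\alpha=\norm{\vp}$ and $\beta=\sqrt\epsilon\,\norm{\mA\vv}/\sigma$. Inserting the first two inequalities in \eqref{eq:drop} yields
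\begin{align*}
L\,(\Phi_k-\E_k\Phi_{k+1})
&\ge\norm{\vq}^2+\bigl(1+(L-1)\sigma^2\bigr)\alpha^2
-\frac{2\sigma(1-\sigma^2)}{\sqrt\epsilon}\,\alpha\beta+\frac{\sigma^2}{\epsilon}\beta^2\\
&=\norm{\vq}^2+\sigma^2\alpha^2
+\begin{bmatrix}\alpha&\beta\end{bmatrix}\mK\begin{bmatrix}\alpha\\ \beta\end{bmatrix}\\
&\ge\norm{\vq}^2+\mu(\alpha^2+\beta^2).
\end{align*}
The third inequality says that $\beta^2\ge\epsilon\norm{\vv}^2$, so the last line is at least $\min\{1,\mu\}\,\Phi_k$. Thus $\E_k\Phi_{k+1}\le(1-\lambda)\Phi_k$. Taking expectations and iterating proves the theorem.
\end{proof}

\begin{remark}
The constant $\lambda$ is exactly the one displayed in \cite[Theorem 4.1]{JMM}, where the method is started at $\vz^0=\vb$. That paper writes $\vb_{\row(\mA)^\perp}$ for $\vz^\star$, the projection of $\vb$ onto $\ker(\mA^T)$. The symbol $\perp$ is missing on the right-hand side of its theorem. We follow the intended inequality, which is the one displayed at the end of its proof.
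\end{remark}

\begin{remark}\label{rem:better}
The proof gives slightly more than was stated. If the term $\sigma^2\alpha^2$ is kept, then $L-2$ becomes $L-1$ in $\mK$, which can only increase $\mu$. If $\rank\mA=m$, then $\vq=\mathbf 0$, and $\lambda$ may be replaced by $\mu/L$.
\end{remark}

\begin{remark}
In \cite{JMM} the rate is described as the smallest positive eigenvalue of
\[
\mW'_\epsilon=\frac1L\begin{bmatrix}
\mI+(L-2)\mA\mA^T & (\mI-\mA\mA^T)\mA/\sqrt\epsilon\\
\mA^T(\mI-\mA\mA^T)/\sqrt\epsilon & \mA^T\mA/\epsilon
\end{bmatrix}.
\]
We did not need this description, but Step 2 also recovers it. The matrix $\mW'_\epsilon$ annihilates $\{\mathbf 0\}\times\ker(\mA)$, so take $\vv\in\row(\mA)$. The quadratic form of $L\mW'_\epsilon$ at $(\vu,\sqrt\epsilon\,\vv)$ is the right-hand side of \eqref{eq:drop} with $L-2$ in place of $L-1$. If $m\ge2$, then $L-2>0$; if $m=1$, then the first inequality of \eqref{eq:three} is an equality. In either case Step 2 bounds the form below by $\norm{\vq}^2+\mu(\norm{\vp}^2+\epsilon\norm{\vv}^2)$.

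Equality holds when $\vu\in\ker(\mA^T)$ and $\vv=\mathbf 0$. It also holds at $(\vu,\sqrt\epsilon\,\vv)=(c_1\vu_0,-c_2\vv_0)$, where $\vu_0,\vv_0$ are a pair of unit singular vectors for $\sigma$ and $(c_1,c_2)$ is an eigenvector of $\mK$ for $\mu$. Hence the smallest positive eigenvalue of $\mW'_\epsilon$ is $\lambda$ if $\rank\mA<m$, and $\mu/L$ if $\rank\mA=m$. By Remark~\ref{rem:better}, the convergence bound holds with this eigenvalue in both cases.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Once its two equations are orthogonalized, a step of SAP-REK$(\epsilon)$ consists of two hyperplane projections. Setting $\epsilon=0$ in the resulting formula gives REK, and averaging the Pythagorean identity gives the rate of \cite{JMM}. As observed there, the error $\Phi_k$ gives no weight to $\vx^k$ in the limit $\epsilon\to0$, so letting $\epsilon\to0$ in Theorem~\ref{thm:main} does not recover the convergence of the $\vx$ iterates of REK. Formula \eqref{eq:step} may help in finding a measure of error that avoids this loss. It would also be of interest to carry the argument over to extended block methods.

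\end{document}
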